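# Calibrated Angular Moments: A Minimax Estimator for Normalized Gaussian Data with Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many data sets record the direction of a vector but not its length. A standard model for such data is the angular Gaussian, the law of $X/|X|$ for $X\sim\mathcal N(\mu,\Sigma)$ in $\mathbb R^d$. Efficient estimators with finite-sample guarantees exist when $\mu=0$ and when $\Sigma$ is known, but to our knowledge not when both parameters are unknown. We give a polynomial-time estimator for the general case and prove that it is minimax optimal up to constants. It learns every angular Gaussian to total variation $\varepsilon$ from $O(d^2/\varepsilon^2)$ samples, whatever the mean and the condition number. It also recovers $(\mu,\Sigma)$ up to scale. With $\kappa=|\Sigma^{-1/2}\mu|$, this takes $\Theta((d^2+\kappa^4/d^2)/\varepsilon^2)$ samples in relative Frobenius norm and $\Theta((d+\kappa^2+\kappa^4/d^2)/\varepsilon^2)$ samples in relative operator norm. The main tool is a bound on the Fisher information of the normalized vector by that of a Gaussian with covariance $\Sigma+\mu\mu^\top/d$.

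## 1 Introduction

Normalization is routine in machine learning. Embeddings are projected onto the sphere, activations are divided by their root mean square, and measurements with an unknown gain are reduced to their directions. If the original vector is Gaussian, what remains follows the *angular Gaussian*, or projected normal, distribution. One would like to learn this distribution efficiently, and to know how much of the hidden Gaussian can be recovered.

Two special cases are understood. When the mean is zero, the negative log-likelihood is geodesically convex, and its minimizer, Tyler's estimator, attains the optimal rate. When the covariance is known, the negative log-likelihood is convex in the mean. Neither argument covers the joint problem. There is also a statistical obstacle: as $\kappa=|\Sigma^{-1/2}\mu|$ grows, Gaussians that are far apart under every rescaling produce almost the same directions.

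In this paper we solve the joint problem with the *calibrated angular moments* (CAM) estimator. CAM uses half of the sample to assign artificial lengths to the other half. It then computes a mean and a second moment, and applies a rank-one correction. It needs no initialization and no knowledge of $\kappa$.

We also bound the information that survives normalization. This bound removes $\kappa$ from the guarantee for density estimation, and it shows that the dependence on $\kappa$ in parameter recovery cannot be improved. The optimal sample sizes, up to universal constants, are as follows.

| Task, to accuracy $\varepsilon$ | Lengths observed | Directions only |
|---|---|---|
| Learn the law of the observations | $d^2/\varepsilon^2$ | $d^2/\varepsilon^2$ |
| Recover $(\mu,\Sigma)$, Frobenius norm | $d^2/\varepsilon^2$ | $(d^2+\kappa^4/d^2)/\varepsilon^2$ |
| Recover $(\mu,\Sigma)$, operator norm | $d/\varepsilon^2$ | $(d+\kappa^2+\kappa^4/d^2)/\varepsilon^2$ |

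### 1.1 Related Work

**Directional Statistics.** Presnell et al. (1998) fit projected normal models with identity covariance by maximum likelihood. Figueras et al. (2024) study isotropic covariance in $\mathbb R^3$, and Paine et al. (2018) study a constrained subfamily. The general model has been fitted by Markov chain Monte Carlo (Wang and Gelfand, 2013; Hernandez-Stumpfhauser et al., 2017) and by approximate moment matching (Herrera-Esposito and Burge, 2025). We know of no polynomial bound on the sample size and running time of these general methods.

**Tyler's Estimator and Frame Scaling.** Tyler (1987) introduced the estimator for $\mu=0$. Franks and Moitra (2020) proved nearly optimal bounds for it through its connection to the transform of Forster (2002), and Lau and Ramachandran (2025) made the bounds optimal. Our first step is this transform. Like Lau and Ramachandran, we analyze it using the fact that every large subset of the sample is well spread. When $\mu\ne0$ the transform no longer estimates $\Sigma$, so further steps are needed.

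**Learning from Coarse Data.** Fotakis et al. (2021) and Kalavasis et al. (2026) estimate a Gaussian mean when the covariance is known and only the cell of a convex partition is observed. The latter leave unknown covariance open, noting that the likelihood can be non-convex. Normalization is the convex partition into rays. We settle the question for this partition and make no claim about others.

**Marginal Scores.** We work with the score of the normalized vector in place of the Gaussian score. Eisenach et al. (2019) use this substitution for policy gradients, and show by a decomposition of Fisher information that it cannot increase variance. Our results need a quantitative form of this reduction, which is Theorem 4.1.

## 2 Preliminaries

**Notation and Setup.** Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm, and $T(x)=x/|x|$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $\hat{\mathbb E}$ for an average over $n$ samples. The subscript $\perp$ selects coordinates $2,\dots,d$. A random vector $z$ is *sub-Gaussian* if $\mathbb P(|\langle v,z\rangle|>t)\le2e^{-ct^2}$ for all unit $v$ and a universal $c>0$. The Hellinger distance $h(P,Q)=\|\sqrt p-\sqrt q\|_{L^2}$ satisfies $\mathrm{TV}(P^{\otimes n},Q^{\otimes n})\le\sqrt n\,h(P,Q)$.

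**Definition 2.1** (Angular Gaussian). For $\theta=(\mu,\Sigma)$ with $\Sigma\succ0$, let $P_\theta$ be the law of $T(X)$, where $X\sim\mathcal N(\mu,\Sigma)$. Its *concentration* and *inflated covariance* are
$$\kappa=|\Sigma^{-1/2}\mu|,\qquad \tilde\Sigma=\Sigma+\mu\mu^\top/d .$$

The density $f_\theta$ of $P_\theta$ on the sphere is positive, and smooth jointly in the point and in $\theta$.

**Loss Functions.** For $S\succ0$, a vector $a$, a symmetric matrix $B$ and $*\in\{\mathrm{op},F\}$, put
$$\|(a,B)\|_{S,*}=|S^{-1/2}a|+\|S^{-1/2}BS^{-1/2}\|_* .$$
The pairs $(c\mu,c^2\Sigma)$, $c>0$, all give the same angular Gaussian. We therefore measure parameter error by
$$\ell_*(\hat\theta,\theta)=\inf_{c>0}\|(c\hat\mu-\mu,\;c^2\hat\Sigma-\Sigma)\|_{\Sigma,*}.$$

**Remark 2.2.** Invertible linear maps act bijectively on directions. Applying the same such map to both Gaussians leaves $\ell_*$ and $\mathrm{TV}(P_{\hat\theta},P_\theta)$ unchanged.

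## 3 Calibrated Angular Moments

A naive estimator would rescale the observations to a common length and take their mean and covariance. The result depends on the norm used for rescaling, and it is biased even for the best norm. We show that a suitable norm confines the bias to a single axis, where it can be removed.

### Standard Position

For $(\alpha,\tau)\in[0,\infty)^2\setminus\{0\}$ and independent standard normals $Z_i$, define
$$X=(\alpha+\sqrt\tau Z_1,Z_2,\dots,Z_d),\qquad w=\sqrt d\,T(X). \tag{1}$$
Let $F_1(\alpha,\tau)=\mathbb Ew_1$, $F_2(\alpha,\tau)=\mathbb Ew_1^2$ and $\mathcal C_d=\{F_2=1\}$. On $\mathcal C_d$, rotational symmetry in the last $d-1$ coordinates gives
$$\mathbb Eww^\top=I,\qquad \mathbb Ew=Me_1,\qquad M=F_1(\alpha,\tau).$$

**Lemma 3.1** (Calibration).

(a) Each curve $\{(a\alpha,a^2\tau):a>0\}$ meets $\mathcal C_d$ exactly once, and $\alpha^2+\tau\asymp1$ on $\mathcal C_d$.

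(b) $F_1$ maps $\mathcal C_d$ bijectively onto an interval $[0,M_d]$. Its inverse $M\mapsto(\alpha(M),\tau(M))$ is Lipschitz with a universal constant, and $(\alpha(0),\tau(0))=(0,1)$.

See Appendix B.1 for the proof. We extend $\alpha(\cdot)$ and $\tau(\cdot)$ to be constant beyond $M_d$.

Given $\theta$, we can whiten the covariance, rotate the mean onto $e_1$, and rescale the first coordinate using part (a). This produces an invertible $L$ and a point $(\alpha,\tau)\in\mathcal C_d$ with
$$\mu=\alpha Le_1,\qquad\Sigma=L\,\mathrm{diag}(\tau,1,\dots,1)L^\top,\qquad\kappa^2=\alpha^2/\tau. \tag{2}$$
We say that $\theta$ is in *standard position* if $L=I$.

### Estimation Method

**Algorithm 1** (CAM). The input is $x_1,\dots,x_{2n}$, drawn independently from $P_\theta$.

1. Find an invertible $A$ with $\big\|\frac dn\sum_{i\le n}T(Ax_i)T(Ax_i)^\top-I\big\|_{\mathrm{op}}\le\sqrt{d/n}$.
2. For $i\le n$ set $y_i=\sqrt d\,x_{n+i}/|Ax_{n+i}|$, and compute
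$$\hat m=\hat{\mathbb E}y,\qquad\hat C=\hat{\mathbb E}yy^\top,\qquad\hat M=(\hat m^\top\hat C^{-1}\hat m)^{1/2},\qquad\hat e=\hat m/\hat M .$$
3. Return $\hat\mu=\alpha(\hat M)\,\hat e$ and $\hat\Sigma=\hat C-\big(1-\tau(\hat M)-\tfrac1n\big)\hat e\hat e^\top$.

For $n>d$, almost surely $\hat m\ne0$ and the $y_i$ affinely span $\mathbb R^d$. Since $\hat e^\top\hat C^{-1}\hat e=1$, the output satisfies $\hat\Sigma\succ0$.

Step 1 is an approximate Forster transform (Proposition A.1). Step 3 needs $\alpha(\hat M)$ and $\tau(\hat M)$ only to accuracy $1/n$, which bisection provides (Appendix B.1). CAM thus uses $\mathrm{poly}(n,d)$ arithmetic operations, regardless of $\theta$.

## 4 Marginal Information and Minimax Rates

### 4.1 Information Bound

The Fisher information of $P_\theta$ in the direction $\dot\theta=(\dot\mu,\dot\Sigma)$ is
$$\mathcal I(\theta;\dot\theta)=\mathbb E_{P_\theta}\Big[\big(\tfrac{d}{dt}\log f_{\theta+t\dot\theta}\big|_{t=0}\big)^2\Big].$$
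For the unnormalized Gaussian, the corresponding quantity is of order $\|\dot\theta\|_{\Sigma,F}^2$. After normalization, $\Sigma$ can be replaced by the larger matrix $\tilde\Sigma$. Both statements below are proved in Appendix B.2.

**Theorem 4.1.** For all $\theta$ and $\dot\theta$, $\;\mathcal I(\theta;\dot\theta)^{1/2}\le4\|\dot\theta\|_{\tilde\Sigma,F}$.

**Corollary 4.2.** If $\|\theta'-\theta\|_{\tilde\Sigma,F}\le1/10$, then $h(P_{\theta'},P_\theta)\le6\|\theta'-\theta\|_{\tilde\Sigma,F}$.

### 4.2 Estimation Guarantee

**Theorem 4.3.** There is a universal $C$ with the following property. For every $d\ge2$, every $\theta$ and every $\varepsilon\in(0,1)$, with probability at least $0.9$ the output of CAM satisfies

1. $\mathrm{TV}(P_{\hat\theta},P_\theta)\le\varepsilon$, if $n\ge Cd^2/\varepsilon^2$;
2. $\ell_F(\hat\theta,\theta)\le\varepsilon$, if $n\ge C(d^2+\kappa^4/d^2)/\varepsilon^2$;
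3. $\ell_{\mathrm{op}}(\hat\theta,\theta)\le\varepsilon$, if $n\ge C(d+\kappa^2+\kappa^4/d^2)/\varepsilon^2$.

See Appendices B.3 and B.4 for the proof. The next result, proved in Appendix B.5, shows that no estimator does better, even with unlimited computation.

**Theorem 4.4.** There are universal $c,\varepsilon_0>0$ such that the following holds for all $d\ge2$, $K\ge0$ and $0<\varepsilon\le\varepsilon_0$. Consider estimators that use $n$ samples and succeed with probability at least $0.9$.

1. Learning every $P_\theta$ to total variation $\varepsilon$ requires $n\ge cd^2/\varepsilon^2$, even if the output need not be an angular Gaussian.
2. Achieving $\ell_F\le\varepsilon$ whenever $\kappa\le K$ requires $n\ge c(d^2+K^4/d^2)/\varepsilon^2$.
3. Achieving $\ell_{\mathrm{op}}\le\varepsilon$ whenever $\kappa\le K$ requires $n\ge c(d+K^2+K^4/d^2)/\varepsilon^2$.

### 4.3 Discussion

Take $\Sigma=I$ and $\mu=\kappa e_1$. Then $\tilde\Sigma=\mathrm{diag}(\Lambda,1,\dots,1)$ with $\Lambda=1+\kappa^2/d$, and each term in the rates belongs to one block of the covariance. The block orthogonal to $\mu$ costs what it would without normalization. The $d-1$ cross-covariances each lose a factor $\Lambda$ of information, so they cost $d\Lambda/\varepsilon^2$ samples. The variance along $\mu$ loses a factor $\Lambda^2$, so it costs $\Lambda^2/\varepsilon^2$.

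Discarding the lengths therefore changes the sample size by only a constant factor until $\kappa\asymp\sqrt d$ in operator norm, and until $\kappa\asymp d$ in Frobenius norm.

## 5 Applications and Discussion

### 5.1 Gaussians with Arbitrary Gains

Suppose that $X_1,\dots,X_{2n}$ are drawn from $\mathcal N(\mu,\Sigma)$ and we see $s_iX_i$. The gains $s_i>0$ may be chosen by an adversary who sees the whole sample. Since $T(s_iX_i)=T(X_i)$, Theorem 4.3 applies unchanged. Theorem 4.4 applies as well, because the adversary may take $s_i=1/|X_i|$. The rates for $\ell_F$ and $\ell_{\mathrm{op}}$ are thus also optimal in this model, in which every sample is altered.

### 5.2 Normalization Layers

Division by an $\ell_p$ norm or by a root mean square is a particular choice of gains. Layer normalization without a learned shift or scale first projects onto the orthogonal complement of the all-ones vector. For $d\ge3$, our guarantees then hold for the projected Gaussian in dimension $d-1$.

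### 5.3 Discussion

We have determined the sample complexity of learning a Gaussian from its directions, and shown that one polynomial-time estimator attains it under three losses. The constants are universal but not explicit, because Lemma 3.1 uses compactness. CAM tolerates arbitrary changes of length, but we have not treated corrupted directions or means that depend on covariates.

## A Additional Preliminaries

We use the following published results.

**Proposition A.1** (Diakonikolas et al., 2023; see also Dadush and Ramachandran, 2024). Given nonzero $x_1,\dots,x_n\in\mathbb R^d$ and $\gamma\in(0,1)$, an algorithm with $\mathrm{poly}(n,d,1/\gamma)$ arithmetic operations returns, with probability $0.99$, one of the following:

- an invertible $A$ with $\|\frac dn\sum_iT(Ax_i)T(Ax_i)^\top-I\|_{\mathrm{op}}\le\gamma$;
- a proper subspace $W$ containing more than $n\dim(W)/d$ of the points.

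Our samples are almost surely in general position, so the second outcome does not occur for $n\ge d$.

**Proposition A.2** (Vershynin, 2012, Remark 5.40). If $z\in\mathbb R^d$ is sub-Gaussian and $n\ge d$, then $\|\hat{\mathbb E}zz^\top-\mathbb Ezz^\top\|_{\mathrm{op}}\lesssim\sqrt{d/n}$ with probability $0.99$.

**Proposition A.3** (Vershynin, 2018, Theorem 8.3.23). Over a class of sets of VC dimension $k$, empirical and true probabilities differ uniformly by $O(\sqrt{k/n})$ with probability $0.99$.

**Proposition A.4** (Devroye et al., 2018, Theorem 1.1). For $S,S'\succ0$,
$$\mathrm{TV}(\mathcal N(0,S),\mathcal N(0,S'))\ge\tfrac1{100}\min\{1,\|S^{-1/2}(S'-S)S^{-1/2}\|_F\}.$$

**Proposition A.5** (Assouad's lemma; Tsybakov, 2009, Theorem 2.12). Let $Q_s$, $s\in\{\pm1\}^N$, be distributions with $\mathrm{TV}(Q_s,Q_{s'})\le1/5$ whenever $s$ and $s'$ differ in one coordinate. Then every estimator of $s$ has expected Hamming error at least $0.4N$ for some $s$.

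## B Theory and Methodology

### B.1 Proof of Lemma 3.1

Let $R^2\sim\chi^2_{d-1}$ and $G_j(x)=\mathbb E[(\sqrt d\,x/\sqrt{x^2+R^2})^j]$, so that $F_j=\mathbb EG_j(\alpha+\sqrt\tau Z_1)$. Each $G_j$ is bounded, absolutely continuous, and smooth away from $0$. Hence $F_j$ is smooth for $\tau>0$, with $\partial_\tau F_j=\frac12\partial_\alpha^2F_j$. Both facts extend to the boundary points $(\alpha,0)$, $\alpha>0$. To see this, split $G_j$ into a smooth compactly supported part and a bounded part that vanishes near $\alpha$.

*The Jacobian is positive.* For $x\ne0$,
$$G_1'(x)=\sqrt d\,\mathbb E\frac{R^2}{(x^2+R^2)^{3/2}}>0,\qquad G_2'(x)=2dx\,\mathbb E\frac{R^2}{(x^2+R^2)^2}.$$
Let $\rho=G_2'/G_1'$, an odd function. For $x>0$, the substitution $R=xt$ gives
$$\rho(x)=2\sqrt d\;\mathbb E_{\nu_x}(1+t^2)^{-1/2},\qquad\nu_x(dt)\propto t^d(1+t^2)^{-3/2}e^{-x^2t^2/2}\,dt\quad\text{on }(0,\infty).$$
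Thus $\rho(x)>0$ and $\rho'(x)=-2\sqrt d\,x\,\mathrm{Cov}_{\nu_x}((1+t^2)^{-1/2},t^2)>0$. So $\rho$ is strictly increasing on $\mathbb R\setminus\{0\}$.

By the heat equation, the Jacobian of $(F_1,F_2)$ is
$$J=\partial_\alpha F_1\,\partial_\tau F_2-\partial_\tau F_1\,\partial_\alpha F_2=\tfrac12(\partial_\alpha F_1)^2\;\partial_\alpha\Big(\frac{\partial_\alpha F_2}{\partial_\alpha F_1}\Big).$$
At $\tau=0$ the last factor is $\rho'(\alpha)>0$. For $\tau>0$, the ratio is the mean of $\rho$ under the density proportional to $G_1'(x)e^{-(x-\alpha)^2/(2\tau)}$. Its derivative in $\alpha$ is $\mathrm{Cov}(\rho(x),x)/\tau>0$. Hence $J>0$ everywhere.

*Fixed dimension.* Use the coordinates $(\alpha,\tau)=(ap,a^2(1-p^2))$ with $p\in[0,1]$ and $a>0$. Then $\alpha^2+\tau=a^2$ and $\partial(\alpha,\tau)/\partial(p,a)=2a^2$. For fixed $p$, the function $F_2$ increases from $0$ to $d$ with $\partial_aF_2>0$. So $\mathcal C_d$ is a compact $C^1$ curve $a=a(p)$.

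Along this curve, $dF_1/dp=2a^2J/\partial_aF_2>0$. At $p=0$, symmetry gives $(\alpha,\tau)=(0,1)$ and $F_1=0$. Therefore $F_1$ is a bijection onto an interval $[0,M_d]$, and
$$(\alpha'(M),\tau'(M))=(\partial_\tau F_2,\,-\partial_\alpha F_2)/J. \tag{3}$$
By compactness, the lemma holds with constants that depend on $d$.

*Uniformity.* Put $s=R^2/d$ and $g(x)=x(s+x^2/d)^{-1/2}$, so that $G_j=\mathbb Eg^j$. We have
$$|g|\le|x|s^{-1/2},\qquad|g'|\le s^{-1/2},\qquad|g''|\le3|x|s^{-3/2}/d.$$
As $d\to\infty$, $s\to1$ in probability, and each fixed negative moment of $s$ is eventually bounded. So $G_1$, $G_2$ and their first two derivatives converge locally uniformly to those of $x$ and $x^2$, and for large $d$ they are $O(1+x^2)$.

It follows that $(F_1,F_2)\to(\alpha,\alpha^2+\tau)$ in $C^1$ on compact sets. For large $d$, therefore, $\mathcal C_d\subset\{1/2\le\alpha^2+\tau\le2\}$, $J\ge1/2$ there, and (3) is uniformly bounded. Only finitely many dimensions remain. ∎

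The same argument gives $\partial_aF_2\asymp1$ for $a\asymp1$, and $dF_1/dp\asymp1$ along $\mathcal C_d$. Each $F_j$ is the mean of an explicit variable bounded by $d$. Simulation evaluates it to accuracy $1/\mathrm{poly}(n)$ in polynomial time, with exponentially small failure probability. Nested bisection over $a$ and $p$ then computes $\alpha(M)$ and a nonnegative value of $\tau(M)$ to within $1/n$.

### B.2 Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* Both sides are invariant under linear changes of variable, so assume $\Sigma=I$. Let $\varphi$ be the score of $P_\theta$ in the direction $\dot\theta$, extended to be constant on rays. It is bounded, with mean zero and variance $\mathcal I=\mathcal I(\theta;\dot\theta)$.

Keep $\varphi$ fixed and define $U(v)=\mathbb E\varphi(v+Z)$, where $Z\sim\mathcal N(0,I)$. Derivatives of $U$ are evaluated at $\mu$ unless stated otherwise. We can differentiate the mean of $\varphi$ along $\dot\theta$ using either the angular density or the Gaussian one. Equating the results gives
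$$\mathcal I=\langle\dot\mu,\nabla U\rangle+\tfrac12\mathrm{tr}(\dot\Sigma\,\nabla^2U). \tag{4}$$
Let $a_k=\|\nabla^kU\|_F^2$. Parseval's identity for Hermite polynomials gives
$$\sum_{k\ge1}a_k/k!=\mathrm{Var}\,\varphi(\mu+Z)=\mathcal I. \tag{5}$$

Because $\varphi$ is constant on rays, $\mathbb E\varphi(cv+cZ)$ does not depend on $c>0$. Differentiating at $c=1$ yields
$$\langle v,\nabla U(v)\rangle+\Delta U(v)=0\quad\text{for all }v.$$
Taking the gradient and the Laplacian of this identity, we get
$$\nabla^2U\,\mu=-\nabla U-\nabla\Delta U,\qquad\langle\mu,\nabla\Delta U\rangle=-2\Delta U-\Delta^2U.$$
Together these imply $\mu^\top\nabla^2U\,\mu=3\Delta U+\Delta^2U$.

By Cauchy–Schwarz, $(\Delta U)^2\le da_2$, $|\nabla\Delta U|^2\le da_3$ and $(\Delta^2U)^2\le d^2a_4$. Using $\tilde\Sigma=I+\mu\mu^\top/d$, $d\ge2$ and (5),
$$|\tilde\Sigma^{1/2}\nabla U|^2=a_1+\frac{(\Delta U)^2}d\le a_1+a_2\le2\mathcal I,$$
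$$\begin{aligned}\|\tilde\Sigma^{1/2}\nabla^2U\,\tilde\Sigma^{1/2}\|_F^2&=a_2+\frac2d|\nabla U+\nabla\Delta U|^2+\frac{(3\Delta U+\Delta^2U)^2}{d^2}\\&\le2a_1+10a_2+4a_3+2a_4\le48\,\mathcal I.\end{aligned}$$
Substituting into (4) gives $\mathcal I\le\sqrt{12\,\mathcal I}\,\|\dot\theta\|_{\tilde\Sigma,F}$. ∎

*Proof of Corollary 4.2.* Let $\eta=\|\theta'-\theta\|_{\tilde\Sigma,F}$, and let $\theta_t$ be the segment from $\theta$ to $\theta'$. Then $\Sigma_t\succeq\Sigma-\eta\tilde\Sigma$ and $\mu_t\mu_t^\top\succeq\frac12\mu\mu^\top-\eta^2\tilde\Sigma$. Hence
$$\tilde\Sigma_t\succeq(\tfrac12-\eta-\eta^2)\tilde\Sigma\succeq\tilde\Sigma/3.$$
Theorem 4.1 gives $\mathcal I(\theta_t;\theta'-\theta)^{1/2}\le12\eta$. Since $\|\partial_t\sqrt{f_{\theta_t}}\|_{L^2}=\frac12\mathcal I(\theta_t;\theta'-\theta)^{1/2}$, integrating over $t\in[0,1]$ completes the proof. ∎

### B.3 Moments and Rescaling

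For $(\alpha,\tau)\in\mathcal C_d$, let $w$ be as in (1), and define
$$V=1-M^2,\qquad\sigma^2=\tau+1/d,\qquad\delta=\sqrt{d/n},\qquad\zeta=n^{-1/2}+\delta^2 .$$
The covariance of $w$ is $\Gamma=\mathrm{diag}(V,1,\dots,1)$. From now on $\delta$ is below a small universal constant. We often use that $\sigma\lesssim1$, $\zeta\lesssim\delta$, $n^{-1/2}\le\sigma\delta$ and $1/n\le\sigma^2\zeta$.

**Lemma B.1.** The following hold uniformly in $d$ and in $(\alpha,\tau)\in\mathcal C_d$.

(a) $w$ is sub-Gaussian.

(b) $\|w_1-M\|_8\lesssim\sigma$. In particular, $V\lesssim\sigma^2$.

(c) $\|w^\top Hw\|_8\lesssim\|H\|_F$ for every traceless symmetric $H$.

(d) For a universal $c_1>0$ and all unit $v$, $\mathbb P(|\langle v,w\rangle|\le c_1)\le1/8$.

*Proof.* For bounded $d$, parts (a)–(c) follow from $|w|=\sqrt d$ and $\sigma\ge d^{-1/2}$. For large $d$, write $w=bX$ with $b=\sqrt d/|X|$. Comparison with $|X_\perp|^2\sim\chi^2_{d-1}$ gives $\|b\|_{32}\lesssim1$ and $\mathbb P(b>2)\le e^{-cd}$. Gaussian concentration gives $\||X|-\sqrt d\|_{32}\lesssim1$, and so $\|b-1\|_{16}\lesssim d^{-1/2}$.

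For (a), the probability that $|\langle v,w\rangle|>t$ is zero when $t>\sqrt d$. Otherwise it is at most $\mathbb P(|\langle v,X\rangle|>t/2)+e^{-ct^2}$.

For (b), apply Hölder's inequality to $w_1-\alpha=b(X_1-\alpha)+\alpha(b-1)$, and then subtract the mean.

For (c), the Gaussian quadratic form $X^\top HX$ has mean $H_{11}(\alpha^2+\tau-1)$ and variance $O(\|H\|_F^2)$. By hypercontractivity its $L^{16}$ norm is $O(\|H\|_F)$. Multiply by $b^2$ and apply Hölder's inequality.

For (d), in any dimension $\langle v,X\rangle$ is Gaussian with second moment $\asymp1$, so $\mathbb P(|\langle v,X\rangle|\le t)\lesssim t$. Also $\mathbb P(|X|>B\sqrt d)\lesssim B^{-2}$. The probability in (d) is therefore $O(c_1B+B^{-2})$. Choose $B$ large and then $c_1$ small. ∎

By (2), each observation $x_i$ is a positive multiple of $Lw_i$, where the $w_i$ are independent copies of $w$.

**Lemma B.2.** With probability $0.98$, every $A$ allowed by Step 1 satisfies $L^\top A^\top AL=c^{-2}(I+H)$ for some $c>0$ and some traceless $H$ with $\|H\|_{\mathrm{op}}\lesssim\delta$.

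*Proof.* Slabs have VC dimension $O(d)$. By Lemma B.1 and Propositions A.2 and A.3, with probability $0.98$ the first half of the sample has two properties:

- $\|\hat{\mathbb E}ww^\top-I\|_{\mathrm{op}}\lesssim\delta$;
- for every unit $v$, at most $n/4$ points have $|\langle v,w_i\rangle|\le c_1$.

Let $Q$ be the positive multiple of $L^\top A^\top AL$ for which $1$ is a median of the numbers $r_i=d/(w_i^\top Qw_i)$. By the polar decomposition of $AL$, Step 1 says that
$$\|\hat{\mathbb E}[r\,Q^{1/2}ww^\top Q^{1/2}]-I\|_{\mathrm{op}}\le\delta.$$
For any eigenvalue $q$ of $Q$ with unit eigenvector $v$, the first property then gives
$$\big|\hat{\mathbb E}[(rq-1)\langle v,w\rangle^2]\big|\lesssim\delta. \tag{6}$$

Take $q=q_{\max}$. Then $r_iq_{\max}\ge1$ for every $i$, so all terms in (6) are nonnegative. At least $n/2$ points have $r_i\ge1$, and at least $n/4$ of those have $|\langle v,w_i\rangle|>c_1$. Hence $c_1^2(q_{\max}-1)/4\lesssim\delta$.

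For $q=q_{\min}$ all terms are nonpositive, and the points with $r_i\le1$ give $1-q_{\min}\lesssim\delta$ in the same way. Thus $\|Q-I\|_{\mathrm{op}}\lesssim\delta$. Rescaling $Q$ to have trace $d$ proves the lemma. ∎

Condition on the first half of the sample and on such an $A$. The vectors in Step 2 are then independent copies of $cLy$, where
$$y=(1+\xi)w,\qquad\xi=(1+u)^{-1/2}-1,\qquad u=w^\top Hw/d.$$
The formulas in Steps 2 and 3 commute with invertible linear maps of the $y_i$. Neither $\ell_*$ nor $P_{\hat\theta}$ is affected by the factor $c$. By Remark 2.2, we may therefore take $L=I$ and $c=1$.

**Lemma B.3.** Let $\hat\Gamma=\hat C-\hat m\hat m^\top$. With conditional probability $0.95$,
$$|\hat m_1-M|\lesssim n^{-1/2},\qquad|\hat m_\perp|\lesssim\delta,$$
$$|\hat\Gamma_{11}-V|\lesssim\sigma^2\zeta,\qquad|\hat\Gamma_{\perp1}|\lesssim\sigma\delta,\qquad\|\hat\Gamma_{\perp\perp}-I\|_{\mathrm{op}}\lesssim\delta.$$

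*Proof.* We have $|u|\le\|H\|_{\mathrm{op}}\le1/2$, so $|\xi|\lesssim|u|$ and $|\xi+u/2|\lesssim u^2$. Lemma B.1(c) gives $\|u\|_8\lesssim\|H\|_F/d\lesssim n^{-1/2}$.

Put $z=y-Me_1=(w-Me_1)+\xi w$. This vector is sub-Gaussian, and $\|\xi\langle v,w\rangle\|_4\lesssim n^{-1/2}$ for every unit $v$. Consequently
$$\|z_1\|_4\lesssim\sigma,\qquad|\mathbb Ez|\lesssim n^{-1/2},\qquad\|\mathbb Ezz^\top-\Gamma\|_{\mathrm{op}}\lesssim n^{-1/2}. \tag{7}$$

The $(1,1)$ entry needs a sharper bound. Expanding $\xi$ gives
$$\mathbb Ez_1^2-V=-\mathbb E[(w_1-M)w_1u]+O(1/n).$$
Given $w_1$, the vector $w_\perp$ is uniform on a sphere of squared radius $d-w_1^2$. Since $H$ is traceless,
$$\mathbb E[u\mid w_1]=\frac{H_{11}}d\Big(w_1^2-\frac{d-w_1^2}{d-1}\Big)=\frac{H_{11}(w_1^2-1)}{d-1}.$$
Now $w_1^2-1=(w_1-M)(w_1+M)-V$ has $L^4$ norm $O(\sigma)$, and $|H_{11}|/(d-1)\lesssim n^{-1/2}$. Hölder's inequality yields
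$$|\mathbb Ez_1^2-V|\lesssim\sigma^2n^{-1/2}+1/n\lesssim\sigma^2\zeta. \tag{8}$$

Next we bound the sampling error. By Chebyshev's inequality, the empirical means of $z_1$, $z_\perp$, $z_1^2$ and $z_1z_\perp$ are within $O(n^{-1/2})$, $O(\delta)$, $O(\sigma^2n^{-1/2})$ and $O(\sigma\delta)$ of their expectations, each with probability $0.99$. The last of these uses $\mathbb Ez_1^2z_j^2\lesssim\sigma^2$ for every $j$. Proposition A.2 controls $\hat{\mathbb E}z_\perp z_\perp^\top$.

Combine these bounds with (7), (8), $\hat m=Me_1+\hat{\mathbb E}z$ and $\hat\Gamma=\hat{\mathbb E}zz^\top-(\hat{\mathbb E}z)(\hat{\mathbb E}z)^\top$. ∎

### B.4 Proof of Theorem 4.3

With probability at least $0.9$, the numerical routines succeed and the conclusions of Lemmas B.2 and B.3 hold. We work on this event, in standard position.

*The error of $\hat M$.* Define
$$r=\hat m_\perp^\top\hat\Gamma_{\perp\perp}^{-1}\hat m_\perp,\qquad m'=\hat m_1-\hat\Gamma_{1\perp}\hat\Gamma_{\perp\perp}^{-1}\hat m_\perp,\qquad V'=\hat\Gamma_{11}-\hat\Gamma_{1\perp}\hat\Gamma_{\perp\perp}^{-1}\hat\Gamma_{\perp1}.$$
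Lemma B.3 gives $0\le r\lesssim\delta^2$, $m'=M+O(\zeta)$ and $V'=V+O(\sigma^2\zeta)$. Block inversion gives $\hat m^\top\hat\Gamma^{-1}\hat m=r+m'^2/V'$. By the Sherman–Morrison formula,
$$1-\hat M^2=\frac{V'}{(1+r)V'+m'^2},\qquad\hat M^2=\frac{rV'+m'^2}{(1+r)V'+m'^2}.$$
The common denominator is $V+M^2+O(\zeta)=1+O(\zeta)$. Since $V\lesssim\sigma^2$, the two formulas give, respectively,
$$|\hat M^2-M^2|\lesssim\sigma^2\zeta,\qquad|\hat M-M|\lesssim\delta. \tag{9}$$

*The error of $\hat\theta$.* Let $\psi(M)=\tau(M)-(1-M^2)$. This function is Lipschitz on $[0,1]$ and vanishes at $0$. We have
$$\mu=\alpha(M)e_1,\qquad\Sigma=\Gamma+\psi(M)e_1e_1^\top,$$
$$\hat\mu=(\alpha(\hat M)+O(1/n))\,\hat e,\qquad\hat\Sigma=\hat\Gamma+(\psi(\hat M)+O(1/n))\,\hat e\hat e^\top,$$
where the $O(1/n)$ terms include the numerical error. Also $|\hat e|^2\le\|\hat C\|_{\mathrm{op}}\lesssim1$. By Lemma 3.1, there is a universal $M_0>0$ such that $\tau(M)\ge1/2$ for $M\le M_0$.

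Suppose first that $M\le M_0$. By (9),
$$M|\hat e-e_1|\le|M-\hat M||\hat e|+|\hat m-Me_1|\lesssim\delta.$$
Since $\alpha(M)$ and $\psi(M)$ are $O(M)$, it follows that $|\hat\mu-\mu|+\|\hat\Sigma-\Sigma\|_{\mathrm{op}}\lesssim\delta$. In this case $\tau\ge1/2$.

Suppose instead that $M>M_0$. Then (9) gives $|\hat M-M|\lesssim\sigma^2\zeta$. Hence $|\hat e_1-1|\lesssim n^{-1/2}+\sigma^2\zeta$ and $|\hat e_\perp|\lesssim\delta$. Moreover $|\psi(M)|=|\tau-V|\lesssim\sigma^2$. With Lemma B.3, we obtain
$$|\hat\mu_1-\alpha|+|\hat\Sigma_{\perp1}|\lesssim\sigma\delta,\qquad|\hat\Sigma_{11}-\tau|\lesssim\sigma^2\zeta,\qquad|\hat\mu_\perp|+\|\hat\Sigma_{\perp\perp}-I\|_{\mathrm{op}}\lesssim\delta.$$

In both cases, for any $D=\mathrm{diag}(s,1,\dots,1)$ with $s\ge\tau$, and with $\lambda=\sigma^2/s$,
$$\|\hat\theta-\theta\|_{D,\mathrm{op}}\lesssim\sqrt{\frac dn}+\sqrt{\frac{\lambda d}n}+\frac\lambda{\sqrt n}+\frac{\lambda d}n. \tag{10}$$
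The same bound holds for $\|\hat\theta-\theta\|_{D,F}$ with the first term replaced by $d/\sqrt n$.

*Claim 1.* Take $s=\tau+\alpha^2/d$, so that $D=\tilde\Sigma$. Then $s\ge\tau$ and $s\ge(\alpha^2+\tau)/d\gtrsim1/d$, so $\lambda\lesssim1$. Hence $\|\hat\theta-\theta\|_{\tilde\Sigma,F}\lesssim d/\sqrt n$, and Corollary 4.2 gives the claim.

*Claims 2 and 3.* Take $s=\tau$, so that $D=\Sigma$. Since $1/\tau=(1+\kappa^2)/(\alpha^2+\tau)$, we have $\lambda=1+1/(d\tau)\lesssim1+\kappa^2/d$. Therefore $\lambda d+\lambda^2\lesssim d+\kappa^2+\kappa^4/d^2$, and (10) gives claim 3. The Frobenius version of (10) gives claim 2, because $2\kappa^2\le d^2+\kappa^4/d^2$. ∎

### B.5 Proof of Theorem 4.4

Each bound comes from a family $\theta_s$, $s\in\{\pm1\}^N$, for which a successful estimate determines $s$ up to Hamming error $N/4$. The expected Hamming error is then at most $0.35N$. By Proposition A.5, some neighboring $s,s'$ must satisfy
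$$\sqrt n\;h(P_{\theta_s},P_{\theta_{s'}})>1/5. \tag{11}$$

*Claims 2 and 3.* Let $\mu=(K/2)e_1$, $t=7\varepsilon/\sqrt N$ and $\Sigma_s=I+t\sum_js_jB_j$. We use three choices of the matrices $B_j$, with $\Lambda=1+K^2/(2d)$.

| Family | Matrices $B_j$ | $N$ | Weight $\beta$ |
|---|---|---|---|
| I | $e_ie_k^\top+e_ke_i^\top$, $i<k$ | $d(d-1)/2$ | $1$ |
| II | $e_1e_k^\top+e_ke_1^\top$, $k\ge2$ | $d-1$ | $\Lambda^{-1/2}$ |
| III | $e_1e_1^\top$ | $1$ | $\Lambda^{-1}$ |

For small $\varepsilon_0$ we have $\frac12I\preceq\Sigma_s\preceq\frac32I$. So $\kappa\le K$ and $\tilde\Sigma_s\succeq\frac12\mathrm{diag}(\Lambda,1,\dots,1)$. By Corollary 4.2, neighbors are at Hellinger distance $O(t\beta)$.

If $\ell_*(\hat\theta,\theta_s)\le\varepsilon$, then $\|c^2\hat\Sigma-\Sigma_s\|_*\le3\varepsilon$ for some $c>0$. We decode $s$ by rules that do not depend on $c$.

- In family I with $*=F$, and in family II with $*=\mathrm{op}$, use the signs of the corresponding off-diagonal entries of $\hat\Sigma$. If $k$ signs are wrong, then $t\sqrt k\le3\varepsilon$, so $k\le N/4$.
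- In family III, with either norm, use the sign of $\hat\Sigma_{11}-\hat\Sigma_{22}$. It is correct because $6\varepsilon<t$.

Now (11) gives $n\gtrsim N/(\beta^2\varepsilon^2)$. For the three families this is of order $d^2/\varepsilon^2$, $d\Lambda/\varepsilon^2$ and $\Lambda^2/\varepsilon^2$. Families I and III prove claim 2, and families II and III prove claim 3.

*Claim 1.* Let $B_1,\dots,B_N$ be a Frobenius-orthonormal basis of the symmetric $(d-1)\times(d-1)$ matrices, so that $N=d(d-1)/2$. Set
$$t=400\varepsilon/\sqrt N,\qquad S_s=I+t\sum_js_jB_j,\qquad\theta_s=(e_1,\ \mathrm{diag}(\eta^2,S_s)).$$
For small $\varepsilon_0$ we have $\frac12I\preceq S_s\preceq\frac32I$. By Corollary 4.2, neighbors are at Hellinger distance $O(t)$ for every $\eta>0$.

Under $P_{\theta_s}$, the statistic $x_\perp/x_1$ has the law of $Y/(1+\eta Z_1)$, where $Y\sim\mathcal N(0,S_s)$ is independent of $Z_1$. As $\eta\to0$, this law converges to $\mathcal N(0,S_s)$ in total variation. The family is finite, so by Proposition A.4 we can fix $\eta>0$ such that
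$$\mathrm{TV}(P_{\theta_s},P_{\theta_{s'}})\ge t\sqrt k/100$$
whenever $s$ and $s'$ differ in $k$ coordinates.

Decode an estimate to the nearest member of the family in total variation. On success, that member is within $2\varepsilon$ of the truth. Hence $t\sqrt k\le200\varepsilon$, which means $k\le N/4$. Then (11) gives $n\gtrsim N/\varepsilon^2\gtrsim d^2/\varepsilon^2$. ∎
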